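# The Computational Price of Robustness for Kernel Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel exponential family can be estimated from $\varepsilon$-contaminated data with total variation error $O(\varepsilon)$, using a sample of size polynomial in $1/\varepsilon$ and independent of the dimension. The GAN-like estimators that achieve this solve non-convex min-max problems, while the tractable maximum likelihood estimator only guarantees $O(\sqrt\varepsilon)$. We determine which rates in between are attainable in polynomial time. The kernel may be any scale mixture of Gaussian kernels, and the base measure may be normal, uniform on the sphere, or uniform on the cube, in any dimension. First, we introduce a convex-concave relaxation of the total variation GAN. For every $\gamma>0$ it attains error $O(\varepsilon^{1-\gamma})$ in polynomial time, and it attains $O(\varepsilon)$ in quasi-polynomial time. Second, we prove that no statistical query algorithm of polynomial cost attains $\varepsilon^{1-o(1)}$, even on the unit ball of a Gaussian RKHS. In particular, the rate $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$, familiar from parametric models, is out of reach for these algorithms. If learning parity with noise is subexponentially hard, it is out of reach for all polynomial-time algorithms.

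## 1 Introduction

A robust estimator is useful only if it can be computed. For parametric models such as the normal distribution, insisting on polynomial time costs at most logarithmic factors in the contamination error. This paper asks what it costs in an infinite-dimensional model.

### 1.1 Background

The kernel exponential family [2, 3] consists of the densities $p_f=e^{f-A(f)}$, where $f$ belongs to a reproducing kernel Hilbert space (RKHS). Suppose that the data distribution is within total variation (TV) distance $\varepsilon$ of $P_{f_0}$, and that $f_0$ has bounded norm.

Kanamori, Yokoyama and Kawashima [1] extended the GAN approach to robust statistics [4, 5] to this model. They showed that minimizing a smoothed total variation (STV) distance gives TV error of order $\varepsilon+n^{-1/4}$ [1, Section 4.3]. Their min-max problem is not convex, and they leave the design of an efficient algorithm open.

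The norm-constrained maximum likelihood estimator is a convex program. Contamination moves the kernel mean embedding by at most $2\varepsilon$, so Pinsker's inequality bounds its error by $O(\sqrt\varepsilon+n^{-1/4})$. We know of no earlier polynomial-time guarantee with a better power of $\varepsilon$ uniformly in the dimension.

For radial kernels on the three classical sample spaces, we show that **every power of $\varepsilon$ below 1 is attainable in polynomial time, and $\varepsilon^{1-o(1)}$ is not attainable at polynomial statistical query cost**. With $L=\log(1/\varepsilon)$, the bounds are as follows. Running times carry an additional factor polynomial in the dimension.

| TV error | Sufficient time and sample size | Necessary statistical query cost |
|---|---|---|
| $O(\varepsilon^{1-\gamma})$ | $(1/\varepsilon)^{O(\gamma^{-2})}$ | $(1/\varepsilon)^{\gamma^{-1+o(1)}}$ as $\gamma\to0$ |
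| $O(\varepsilon)$ | $\exp(O(L^3))$ | $\exp(L^{2-o(1)})$ |

For the normal base measure, in the dimensions where our lower bound is proved, the upper bound improves to match it up to the $o(1)$. The STV estimator needs only $O(\varepsilon^{-4})$ observations for error $O(\varepsilon)$, so the obstacle is purely computational.

### 1.2 Related Works

**Efficient robust estimation.** Polynomial-time estimators with dimension-free error go back to [6]. For finite-dimensional exponential families, [7] obtains parameter error of $\sqrt\varepsilon$ type, and [8] obtains TV error $O(\varepsilon\log(1/\varepsilon))$. Both need the covariance of the sufficient statistic to be bounded below, which fails in infinite dimensions. Piecewise polynomial and wavelet estimators [9, 10] are efficient when the sample space has fixed dimension. For the normal mean, error $o(\varepsilon\sqrt{\log(1/\varepsilon)})$ is hard for statistical query algorithms [11]. That gap is logarithmic, whereas ours exceeds every factor $\varepsilon^{-o(1)}$.

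**Polynomial discriminators.** Replacing a non-convex class by polynomials or by a larger RKHS is a standard device in agnostic learning [12, 13]. Polynomial tests underlie the outlier filters of [14, 15], and positive semidefinite models of non-negative functions are developed in [16]. Our estimator combines these ideas with the minimum distance principle. Its analysis uses a lower bound on the heat semigroup due to Eskenazis and Ivanisvili [17].

**Polynomials close to high-degree functions.** Deriving statistical query lower bounds from $L_1$-closeness to a function with no low-degree part follows [11, 18]. We hide the relevant variables as in the pattern matrix method [19]. Our recursive construction is in the spirit of hardness amplification for approximate degree [20].

The first step of that construction gives a low-degree polynomial that is close in $L_\nu$, for $\nu$ near 1, to a function with only much higher degrees. This phenomenon contradicts the heat smoothing conjecture of Mendel and Naor [21]. That conjecture has already been disproved for $1<\nu<2$ [22], and we claim no priority for it. The statistical problem additionally requires exponential closeness together with a nearly optimal bound on the size of the perturbation, which Proposition 7 supplies.

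**Organization.** Section 2 describes the models. Section 3 introduces a convex substitute for the TV distance, and Section 4 uses it for estimation. Section 5 gives the lower bounds, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Statistical and Computational Models

### 2.1 Notations and Definitions

Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathcal X$, and let $\mathcal H_r$ be its ball of radius $r\ge1$. For a probability measure $\mu$, put
$$A(f)=\log\int e^f d\mu,\qquad p_f=e^{f-A(f)},\qquad dP_f=p_f\,d\mu .$$
We write $\|\cdot\|_\nu$ for the norm of $L_\nu(\mu)$. The symbols $C$ and $\lesssim$ refer to absolute constants.

**Assumption (A).** The dimension satisfies $d\ge3$. The space $(\mathcal X,\mu)$ is $\mathbb R^d$ with $N(0,I_d)$, the sphere $S^{d-1}$ with the uniform measure, or the cube $\{\pm1\}^d$ with the uniform measure. For some probability measure $\pi$ on $[0,\infty)$,
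$$k(x,x')=\int e^{-t|x-x'|^2}d\pi(t).\tag{1}$$

This covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels, with any bandwidth.

**Assumption (B).** The observations $X_1,\dots,X_n$ are i.i.d. from a distribution $P_\varepsilon$ with $\mathrm{TV}(P_\varepsilon,P_{f_0})\le\varepsilon$, where $f_0\in\mathcal H_r$ and $0<\varepsilon<1$.

This is the contamination model of [1]. It includes Huber contamination.

On each of the three spaces, $L_2(\mu)=\bigoplus_j V_j$. Here $V_j$ is spanned, respectively, by the Hermite polynomials of degree $j$, the spherical harmonics of degree $j$, or the Walsh functions $\prod_{i\in S}x_i$ with $|S|=j$. Let $\Pi_j$ be the projection onto $V_j$. The projection $\Pi_{\le j}$ has rank at most
$$D_j=\binom{d+j}{j}=\prod_{i=1}^j\Big(1+\frac di\Big).$$
For $\rho\in[-1,1]$, the noise operator $T_\rho=\sum_j\rho^j\Pi_j$ is a self-adjoint Markov operator, given by the Mehler kernel, the Poisson kernel, or independent bit flips. In particular, it contracts every $L_\nu$ norm.

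### 2.2 Models of Computation

In upper bounds, an arithmetic operation, a kernel evaluation and a draw from $\mu$ each take unit time.

A *statistical query (SQ) algorithm* [23] of *cost* $K$ makes at most $K$ adaptive queries $\phi:\mathcal X\to[-1,1]$. Each query is answered by an arbitrary number within $1/K$ of $\mathbb E_{P_\varepsilon}[\phi]$. The algorithm knows $\mu,k,r,\varepsilon$, has unlimited computing power, and may output any distribution. This is the usual formalization of gradient, moment and filtering methods.

In *learning parity with noise* (LPN), a uniform secret $t\in\mathbb F_2^N$ is observed through samples $(v,\langle v,t\rangle+e)$. Here $v$ is uniform and $e$ is an independent Bernoulli$(1/4)$ variable.

**Assumption (C).** There is $c\in(1/2,1)$ such that, for infinitely many $N$, no circuit of size $2^{N^c}$ distinguishes LPN samples from uniform samples with advantage $1/4$.

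The algorithm of [24] takes time $2^{O(N/\log N)}$. Assumptions of this strength are used in cryptography [25]. Only Theorem 10 uses Assumption (C).

## 3 Convex Total Variation Divergence

The TV-GAN is non-convex in both players. We enlarge the generator class to a Hilbert ball, and we add a penalty that makes the discriminator's problem concave. The proofs for this section are in Appendix A.

### 3.1 Definition and Some Properties

Put $R=e^{2r}$. Let $\widetilde{\mathcal H}$ be the RKHS of $\widetilde k=e^{r(k-1)}$, and let $\widetilde{\mathcal H}_R$ be its ball of radius $R$.

**Lemma 1.** *Assume (A). If $f\in\mathcal H_r$, then $1/R\le p_f\le R$ and $p_f\in\widetilde{\mathcal H}_R$. Every $p\in\widetilde{\mathcal H}_R$ satisfies $|p|\le R$ and*
$$\|p-\Pi_{\le j}p\|_2\le R\,D_{j+1}^{-1/16}\qquad(j\ge0).$$

Let $\psi(x)$ list an orthonormal basis of $V_0\oplus\dots\oplus V_m$. For a positive semidefinite matrix $B$, put $u_B=\psi^\top B\psi$. Thus $u_B$ is a sum of squares, and $\int u_B\,d\mu=\operatorname{tr}B$. Let $\sigma(z)=\min\{z,1\}$.

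**Definition 1.** For a probability measure $Q$ and a function $p$ with $|p|\le R$, the *convex total variation (CTV) divergence* is
$$\mathrm{CTV}_m(Q,p)=\sup_{B,b}\Big\{\int(\sigma(u_B)-b)\,(dQ-p\,d\mu)-R\int(u_B-1)_+\,d\mu\Big\}.$$
The supremum is over $B\succeq0$ with $\operatorname{tr}B\le1$, and over $|b|\le1$.

The first term is a GAN objective with a bounded discriminator. The second charges the discriminator for the part of $u_B$ that is clipped.

**Lemma 2.** *The expression in braces equals*
$$\int\sigma(u_B)\,dQ+\int(R-p)\,\sigma(u_B)\,d\mu-R\operatorname{tr}B-b\Big(1-\int p\,d\mu\Big).\tag{2}$$
*It is concave in $(B,b)$ and affine in $p$. Moreover, $\mathrm{CTV}_m(P_f,p_f)=0$ for $f\in\mathcal H_r$, and*
$$|\mathrm{CTV}_m(Q,p)-\mathrm{CTV}_m(Q',p)|\le\mathrm{TV}(Q,Q').$$

So contamination changes the divergence by at most $\varepsilon$, wherever the outliers lie.

### 3.2 Gap between CTV Divergence and TV Distance

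We must show that the divergence still separates the members of the model. We use the following inequality, which is Theorem 1 of [17] in the case of the cube.

**Lemma 3.** *If $F$ has degree at most $j$ and $\tau\ge0$, then $\|F\|_1\le e^{j\tau}\|T_{1/\cosh\tau}F\|_1$.*

Put $\Lambda=\log(R/\varepsilon)$. For $0<s\le\Lambda$, define
$$E(s)=\frac{\Lambda^2}{s}\Big(1+\frac{\Lambda}{s\log(2+d/\Lambda)}\Big).$$
In every dimension, $\Lambda\le E(s)\le3\Lambda^3/s^2$.

**Proposition 4.** *Assume (A), and let $0<s\le\Lambda$. There is an integer $m_*$ with $\log D_{m_*}\lesssim E(s)$ such that*
$$\|p_f-p\|_1\le e^s\big(5\,\mathrm{CTV}_m(P_f,p)+20\varepsilon\big)$$
*for all $m\ge m_*$, $f\in\mathcal H_r$ and $p\in\widetilde{\mathcal H}_R$.*

The comparison between STV and TV in [1] is additive. Here we allow a factor $e^s$, which lets the discriminator be much smoother than the optimal test $\operatorname{sign}(p_f-p)$.

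## 4 Estimation with CTV Divergence for Kernel Exponential Family

The estimator has two convex steps, each solved to accuracy $n^{-1/2}$. Let $m$ be the largest integer with $D_m\le n^{1/4}$. Draw independent points $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ from $\mu$.

1. In (2), replace $Q$ and $\mu$ by the empirical measures of the $X_i$ and the $Z_i$. Call the resulting supremum $\widehat{\mathrm{CTV}}(p)$. Let $\widehat p$ minimize it over $\widetilde{\mathcal H}_R$, and put $\bar p=\max\{\widehat p,1/R\}$.
2. Put $\varphi(z,t)=\max\{e^z-t,\ t(\log t-z)\}$. Let $(\widehat f,\widehat a)$ minimize
$$\frac1n\sum_{i=1}^n\varphi\big(f(Z_i')-a,\ \bar p(Z_i')\big)\quad\text{over } f\in\mathcal H_r,\ |a|\le r.$$

The procedure does not use the value of $\varepsilon$, and it never evaluates $A(f)$. The proofs for this section are in Appendix B.

**Theorem 5.** *Assume (A) and (B). Let $0<s\le\Lambda$ and $n\ge\exp(C\,E(s))$. Then $\widehat f$ is computable in time polynomial in $n$, $d$ and the bit size of the data. With probability at least $1-2e^{-\sqrt n}$,*
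$$\mathrm{TV}(P_{f_0},P_{\widehat f})\lesssim r\,e^s\varepsilon .$$

For fixed $r$, the choice $s=1$ gives error $O(\varepsilon)$ with $n=\exp(O(\log^3(1/\varepsilon)))$. The choice $s=\gamma\Lambda$ gives polynomial rates.

**Corollary 6.** *Assume (A) and (B). There is an absolute constant $c_0>0$ such that, for every $\gamma\in(0,1/2]$, with probability at least $1-2e^{-\sqrt n}$,*
$$\mathrm{TV}(P_{f_0},P_{\widehat f})\lesssim re^{2r}\big(\varepsilon^{1-\gamma}+n^{-c_0\gamma^2}\big).$$

**Remark 1.** The estimator has an SQ implementation of cost $\exp(O(E(s)))$. The data enter only through $B\mapsto\mathbb E_{P_\varepsilon}\sigma(u_B)$. By Markov's inequality, ignoring the points with $|\psi(x)|^2>RD_m/\varepsilon$ changes this concave function by at most $2\varepsilon$. Its supergradients are then expectations of matrices with entries bounded by $RD_m/\varepsilon$. Averaged projected gradient descent/ascent therefore solves the game to accuracy $\varepsilon$ with polynomially many queries of inverse polynomial tolerance.

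## 5 Computational Lower Bounds

We now show that $\gamma$ cannot tend to zero at polynomial cost. The hard families use Gaussian kernels and $r=1$. Their densities are within a factor $e^2$ of the base measure, so sampling and normalization are easy. The proofs are in Appendix C.

### 5.1 Polynomials Hidden by a Small Perturbation

For a function $F$ on a cube, $\widehat F(S)$ denotes its Walsh coefficients. Let $\mathcal T_m$ be the space of functions with $\widehat F(S)=0$ whenever $|S|<m$.

**Proposition 7.** *For every integer $h\ge1$ there is $w_0$ with the following property. For all integers $w\ge w_0$ and $s\ge1$, there are $J\in[s,w^{9h}s]$ and real mean-zero functions $F,H$ on $\{\pm1\}^J$ such that:*

1. *$\deg F\le ws$, $\|F\|_1=1$ and $\|F\|_2\le e^{ws}$;*
2. *$\|H\|_1\le e^{-7s}$;*
3. *$F-H\in\mathcal T_{w^hs}$;*
4. *$\sum_S\big(|\widehat F(S)|+|\widehat H(S)|\big)\le\exp(w^{h+9}s)$.*

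The function $F$ will be the signal and $H$ the contamination. Although $H$ has exponentially less mass, it erases every low-degree trace of $F$. Property 4 keeps the contaminated density non-negative. For large $h$, the exponent $w^{h+9}s$ is close to the erased degree $w^hs$, and this is what makes the lower bound nearly tight.

### 5.2 Statistical Query Algorithms

**Theorem 8.** *For every $\alpha\in(0,1)$ there is $\gamma_0>0$ such that the following holds whenever $1/L\le\gamma\le\gamma_0$, where $L=\log(1/\varepsilon)$. Both on $\mathbb R^d$ and on the cube, there are a dimension $d\le1/\varepsilon$ and a Gaussian kernel with this property. Every SQ algorithm that attains TV error $\varepsilon^{1-\gamma}$ with probability $2/3$, under Assumption (B) with $r=1$, has cost at least*
$$(1/\varepsilon)^{\gamma^{-(1-\alpha)}}.$$
*On the cube, $d\le\gamma^{-9}L$. On $\mathbb R^d$, $\log(d/L)\ge\gamma^{-(1-\alpha)}$.*

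For these families on $\mathbb R^d$, we have $E(\gamma L)\lesssim L\gamma^{-(1+\alpha)}$. Theorem 5 thus attains error $O(\varepsilon^{1-\gamma})$ on them at cost $(1/\varepsilon)^{O(\gamma^{-(1+\alpha)})}$.

**Corollary 9.** *Fix $r\ge1$ and a positive function $g$. An SQ algorithm of cost polynomial in $d$ and $1/\varepsilon$ can attain error $O(g(\varepsilon))$, uniformly under (A) and (B), if and only if there is $\gamma>0$ such that $g(\varepsilon)\ge\varepsilon^{1-\gamma}$ for all small $\varepsilon$.*

### 5.3 General Polynomial-Time Algorithms

Call an estimator *polynomial-time* if it runs in time $\mathrm{poly}(d/\varepsilon)$ and outputs a density with respect to $\mu$ that can be evaluated to accuracy $\varepsilon$ in such time.

**Theorem 10.** *Assume (C), and let $0<c'<2-1/c$. For Gaussian kernels on the cube with $r=1$, no polynomial-time estimator attains, under Assumption (B) and for all small $\varepsilon$, the TV error*
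$$\varepsilon\exp\big(\log^{c'}(1/\varepsilon)\big)$$
*with probability $2/3$.*

In particular, under Assumption (C), no polynomial-time algorithm has the dimension-free guarantee $\varepsilon+n^{-1/4}$ of the STV estimator.

## 6 Concluding Remarks

For the families in Assumption (A), a convex GAN recovers every power of $\varepsilon$ below the statistically optimal one. Some polynomial loss is unavoidable for efficient SQ algorithms.

Three questions remain open.

- In the worst case over all dimensions, the exponent of $1/\varepsilon$ in the cost lies between $\gamma^{-1+o(1)}$ and $O(\gamma^{-2})$. We have not determined it.
- Our hard distributions remove mass as well as add it. The upper bounds cover Huber contamination, but the lower bounds do not.
- Proposition 4 uses the noise operator of the base measure. We do not know whether the power $1/2$ can be improved in polynomial time for arbitrary kernels and base measures.

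## Appendix A. Proofs of Proposition and Lemmas in Section 3

### A.1 Proof of Lemma 1

Since $k(x,x)=1$, we have $|f|\le r$ and $|A(f)|\le r$. Hence $1/R\le p_f\le R$.

Write $\widetilde k=\sum_j c_jk^j$ with $c_j=e^{-r}r^j/j!$. The function $f^j$ has norm at most $r^j$ in the RKHS of $k^j$. Therefore
$$\|e^f\|_{\widetilde{\mathcal H}}^2\le\sum_j\frac{r^{2j}}{(j!)^2c_j}=e^{2r},$$
and $\|p_f\|_{\widetilde{\mathcal H}}\le R$. The bound $|p|\le R$ follows from $\widetilde k(x,x)=1$.

Let $\Pi_{\le j}g=0$ and $\|g\|_2=1$. The reproducing property gives
$$\Big(\int gp\,d\mu\Big)^2\le R^2\iint g(x)g(x')\widetilde k(x,x')\,d\mu(x)\,d\mu(x').$$
Kernels of the form (1) are closed under products and mixtures, so $\widetilde k$ has that form. It thus suffices to bound the double integral by $D_{j+1}^{-1/8}$ for each kernel $e^{-t|x-x'|^2}$.

*The cube.* The kernel equals $\prod_i(1-\beta+\beta x_ix_i')$, with $\beta=(1-e^{-4t})/2\le1/2$. Its eigenvalues $\beta^{|S|}(1-\beta)^{d-|S|}$ are non-increasing in $|S|$ and sum to 1. We may assume $j<d$. For $|S|>j$, the eigenvalues are at most $1/N_0$, where $N_0=\sum_{i\le j+1}\binom di$. Finally,
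$$D_{j+1}=\sum_i\binom di\binom{j+1}i\le2^{j+1}N_0\le N_0^2 .$$

*The sphere.* The integral operator is positive semidefinite, has trace 1, and acts as a scalar on each $V_l$. This scalar is at most $1/\dim V_l$. Since $d-2\ge d/3$, we have $\dim V_l\ge\binom{d-2+l}{l}\ge D_l^{1/3}$.

*The normal distribution.* The kernel equals $\mathbb E\,e^{\mathrm i\lambda u\cdot(x-x')}$, where $u$ is uniform on the sphere and $\lambda$ is an independent scalar. Expand $e^{\mathrm i\lambda u\cdot x}$ in the normalized Hermite polynomials $h_l^u(x)=h_l(u\cdot x)\in V_l$. The squared moduli of the coefficients sum to 1. By Cauchy–Schwarz, the double integral is at most
$$\sum_{l>j}\mathbb E_u\langle g,h_l^u\rangle^2\le\sum_{l>j}\|\Pi_lg\|_2^2\,\big\|\mathbb E_u\,h_l^u\otimes h_l^u\big\|_{\mathrm{HS}}.$$
For an independent copy $u'$ of $u$, the squared Hilbert–Schmidt norm equals
$$\mathbb E(u\cdot u')^{2l}=\prod_{i=1}^l\Big(1+\frac{d-1}{2i-1}\Big)^{-1}\le\prod_{i=1}^l\Big(1+\frac d{4i}\Big)^{-1}\le D_l^{-1/4}.\qquad\square$$

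### A.2 Proof of Lemma 2

The identity $(u-1)_+=u-\sigma(u)$ gives (2). Concavity follows because $\sigma$ is concave, $u_B$ is linear in $B$, and $R-p\ge0$.

If $dQ=p\,d\mu$, only the non-positive penalty remains, and it vanishes at $B=0$. The last claim follows from $0\le\sigma(u_B)\le1$. $\square$

### A.3 Proof of Lemma 3

We repeat the argument of [17]. Put $\rho=1/\cosh\tau$. The function $z\mapsto\int\operatorname{sign}(F)\,T_zT_\rho F\,d\mu$ is a polynomial of degree at most $j$, bounded by $\|T_\rho F\|_1$ on $[-1,1]$. Its value at $z=\cosh\tau$ is $\|F\|_1$. By the extremal property of Chebyshev polynomials, this value is at most $\cosh(j\tau)\|T_\rho F\|_1$. $\square$

### A.4 Proof of Proposition 4

Put $F=p_f-p$ and $\Delta=\mathrm{CTV}_m(P_f,p)$. Taking $B=0$ shows that $|\int F\,d\mu|\le\Delta$.

Let $m_0\ge0$ be the least integer with $D_{m_0+1}\ge e^{16\Lambda}$. Lemma 1 gives
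$$|F|\le2R,\qquad\|F-\Pi_{\le m_0}F\|_2\le2\varepsilon .$$
If $m_0=0$, then $\|F\|_1\le\Delta+2\varepsilon$, and we take $m_*=0$. From now on $m_0\ge1$, so that $\log D_{m_0}<16\Lambda$. Set
$$\eta=e^{-s/2},\qquad\tau=\frac{s}{2m_0},\qquad\rho=\frac1{\cosh\tau},\qquad m_*=\Big\lceil\frac{\Lambda}{\log\cosh\tau}\Big\rceil .$$

*A good discriminator.* Applying Lemma 3 to $\Pi_{\le m_0}F$ gives
$$\|T_\rho F\|_1\ge\eta\|F\|_1-4\varepsilon.\tag{3}$$
Let $v=\frac12\big(1+\eta\,T_\rho\operatorname{sign}(T_\rho F)\big)$, which takes values in $[0,1]$. Expanding the square, and using self-adjointness and (3), we obtain
$$4\int Fv^2d\mu\ge-\Delta+2\eta\|T_\rho F\|_1-\eta^2\|F\|_1\ge-\Delta+\eta^2\|F\|_1-8\varepsilon.\tag{4}$$

Put $g=\Pi_{\le m}v$. Since $\|g\|_2\le1$, we have $g^2=u_B$ for an admissible $B$. Also $\|g-v\|_2\le\rho^m/2\le\varepsilon/(2R)$, so $\|g^2-v^2\|_1\le\varepsilon/R$.

Both $|\sigma(g^2)-v^2|$ and $(g^2-1)_+$ are at most $|g^2-v^2|$. Using this $B$ with $b=0$ gives
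$$\Delta\ge\int Fv^2d\mu-3\varepsilon .$$
Together with (4), this yields $\eta^2\|F\|_1\le5\Delta+20\varepsilon$, which is the claimed inequality.

*The number of features.* We have
$$\log\cosh\tau\ge\min\{\tau,\tau^2\}/3.\tag{5}$$
Hence $m_*\le\Gamma m_0$, where $\Gamma=13(\Lambda/s)\max\{1,m_0/s\}$. Since $D_j\ge2^{\min\{d,j\}}$, we also have $\min\{d,m_0\}\le24\Lambda$.

Suppose first that $m_0\le24\Lambda$. Then $D_{m_0}\ge(1+d/(24\Lambda))^{m_0}$. These two bounds give $m_0\lesssim\Lambda/\log(2+d/\Lambda)$. The sequence $j^{-1}\log D_j$ is decreasing, so
$$\log D_{m_*}\le\Gamma\log D_{m_0}\lesssim E(s).$$

Suppose instead that $m_0>24\Lambda\ge d$. Then $E(s)\gtrsim\Lambda^3/s^2$, and $\Gamma\le312(\Lambda/s)^2m_0/d$. The formula $D_j=\prod_{i\le d}(1+j/i)$ gives both $D_{m_*}\le\Gamma^dD_{m_0}$ and $(m_0/d)^d\le D_{m_0}$. Therefore
$$\log D_{m_*}\le d\log\big(312\Lambda^2/s^2\big)+32\Lambda\lesssim E(s).\qquad\square$$

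## Appendix B. Proofs in Section 4

### B.1 Proof of Theorem 5

Since $E(s)\ge\Lambda\ge2$, a large enough $C$ ensures that $m\ge m_*$. It also makes $rRn^{-1/4}$ as small a constant multiple of $\varepsilon$ as we need. We use standard bounds on Rademacher complexities [26].

*Step 1.* We have $\sigma(u_B)=\int_0^1\mathbf 1[u_B>t]\,dt$. The sets $\{u_B>t\}$ form a class of VC dimension at most $D_m^2+1$. So the class $\{\sigma(u_B)\}$ has Rademacher complexity $O(D_m/\sqrt n)$.

The class $\{p/R:p\in\widetilde{\mathcal H}_R\}$ has complexity at most $1/\sqrt n$. Both classes are bounded by 1. By the contraction inequality and the identity $4ab=(a+b)^2-(a-b)^2$, their products also have complexity $O(D_m/\sqrt n)$.

Symmetrization and McDiarmid's inequality now give, with probability at least $1-e^{-\sqrt n}$,
$$\sup_{p\in\widetilde{\mathcal H}_R}\big|\widehat{\mathrm{CTV}}(p)-\mathrm{CTV}_m(P_\varepsilon,p)\big|=O(Rn^{-1/4})\le\varepsilon .$$
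By Lemma 2, $\widehat{\mathrm{CTV}}$ is then uniformly within $2\varepsilon$ of $\mathrm{CTV}_m(P_{f_0},\cdot)$. The latter vanishes at the feasible point $p_{f_0}$. Including the optimization error, we get $\mathrm{CTV}_m(P_{f_0},\widehat p)\le5\varepsilon$. Since $p_{f_0}\ge1/R$, Proposition 4 gives
$$\|\bar p-p_{f_0}\|_1\le\|\widehat p-p_{f_0}\|_1\le45e^s\varepsilon .$$

*Step 2.* For $x\ge0$, we have $1-e^{-x}\le x\le(1+x)(1-e^{-x})$. Hence, when $z$ and $\log t$ lie in $[-2r,2r]$,
$$|e^z-t|\le\varphi(z,t)\le(1+4r)|e^z-t| .$$
On this range, $\varphi$ is convex and $R$-Lipschitz in $z$.

Condition on $\bar p$. With probability at least $1-e^{-\sqrt n}$, the criterion of Step 2 is uniformly within $O(rRn^{-1/4})\le\varepsilon$ of its expectation. Comparing with the feasible point $(f_0,A(f_0))$ gives
$$\|e^{\widehat f-\widehat a}-\bar p\|_1\le(1+4r)\|p_{f_0}-\bar p\|_1+3\varepsilon .$$
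Thus $\|e^{\widehat f-\widehat a}-p_{f_0}\|_1\lesssim re^s\varepsilon$. Normalizing $e^{\widehat f-\widehat a}$ at most doubles this distance.

*Computation.* The basis $\psi$ is obtained by orthonormalizing at most $n^{1/4}$ monomials.

In Step 1, $p$ enters only through the vector $(p(Z_i))_i$. This vector ranges over $\{G^{1/2}v:|v|\le R\}$, where $G$ is the Gram matrix of $\widetilde k$. Each such vector is realized by an element of $\widetilde{\mathcal H}_R$ in the span of the functions $\widetilde k(Z_i,\cdot)$. The same reduction applies in Step 2.

The empirical form of (2) remains concave in $(B,b)$, because $R-p(Z_i)\ge0$. Both steps are therefore convex problems of polynomial size on bounded sets. The ellipsoid method solves them to accuracy $n^{-1/2}$ in polynomial time. $\square$

### B.2 Proof of Corollary 6

Put $\varepsilon'=\max\{\varepsilon,Rn^{-2c_0\gamma^2}\}$. The claim is trivial if $\varepsilon'\ge1$. Otherwise, apply Theorem 5 with $\varepsilon'$ in place of $\varepsilon$, and with $s=\gamma\log(R/\varepsilon')$.

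Then $E(s)\le6c_0\log n$, so the condition on $n$ holds when $c_0$ is small. The error is $O(rR^\gamma(\varepsilon')^{1-\gamma})$, which gives the claim. $\square$

## Appendix C. Proofs in Section 5

### C.1 An Amplification Lemma

For a large integer $w$, set
$$q=(32w)^2,\qquad\nu=1+\frac1q,\qquad\theta=q^{-2},\qquad\lambda_0=\lceil16\log q\rceil .$$
Let $\operatorname{dist}$ denote distance in $L_\nu$. Call a real function $y$ on a cube an *$(a,m)$-block* if
$$\deg y\le a,\quad\mathbb Ey=0,\quad\mathbb Ey^2=1,\quad\mathbb Ey^4\le5,\quad\operatorname{dist}(y,\mathcal T_m)\le q^{-3}.$$
A single coordinate is a $(1,1)$-block.

**Lemma 11.** *Let $w$ exceed an absolute constant, let $y$ be an $(a,m)$-block, and let $\lambda\ge\lambda_0$ be an integer. On $q^4\lambda$ disjoint copies of the variables of $y$, there is a real mean-zero function $G$ with*
$$\deg G\le14\lambda a,\qquad\operatorname{dist}(G,\mathcal T_{w\lambda m})\le2e^{\lambda/4},\qquad e^{0.45\lambda}\le\|G\|_1\le\|G\|_2\le e^{0.51\lambda}.$$
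*If $\lambda=\lambda_0$, then $G/\|G\|_2$ is a $(14\lambda_0a,\,wm)$-block.*

*Proof.* Let $N=q^4\lambda=\lambda/\theta^2$, and let $y_1,\dots,y_N$ be the copies of $y$. Put
$$Y=\prod_{j=1}^N(1+\mathrm i\theta y_j).$$

*The product is close to high degrees.* Choose $\widetilde y\in\mathcal T_m$ with $\|y-\widetilde y\|_\nu\le q^{-3}$. For $t\in\mathbb C$, define
$$Y_t=\prod_{j=1}^N\big(1+t\widetilde y_j+\mathrm i\theta(y_j-\widetilde y_j)\big),$$
so that $Y_{\mathrm i\theta}=Y$. Every term in the coefficient of $t^l$ contains $l$ factors $\widetilde y_j$, and all factors depend on disjoint variables. That coefficient therefore lies in the complex span of $\mathcal T_{lm}$.

Let $\Phi$ be a functional of norm 1 on complex $L_\nu$ that vanishes on $\mathcal T_{w\lambda m}$. Then $\Phi(Y_t)$ is a polynomial in $t$ of degree less than $w\lambda$.

For every real $z$,
$$|1+z|^\nu\le1+\nu z+z^2/q+3z^4 .$$
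For $z\ge-1$, this follows by multiplying $(1+z)^{1/q}\le1+z/q$ by $1+z$. For $z<-1$, it follows from $|1+z|^\nu-1-\nu z\le z^2+2|z|$.

Put $t_0=8w\theta$, and let $t\in[-t_0,t_0]$. Each factor of $Y_t$ equals $1+ty_j+(\mathrm i\theta-t)(y_j-\widetilde y_j)$. Its $L_\nu$ norm is therefore at most
$$1+\frac{t_0^2}q+15t_0^4+(t_0+\theta)q^{-3}\le1+\frac{\theta^2}8 .$$
Here $t_0^2/q=\theta^2/16$, and the last two terms on the left are $o(\theta^2)$ as $w\to\infty$. By independence, $|\Phi(Y_t)|\le\|Y_t\|_\nu\le e^{\lambda/8}$.

By the Bernstein–Walsh inequality, a polynomial of degree $l$ bounded by 1 on $[-1,1]$ has modulus at most $(x+\sqrt{1+x^2})^l\le e^{lx}$ at $\mathrm ix$, for $x\ge0$. Taking $x=\theta/t_0=1/(8w)$ gives $|\Phi(Y)|\le e^{\lambda/4}$. By duality,
$$\operatorname{dist}(\operatorname{Im}Y,\mathcal T_{w\lambda m})\le e^{\lambda/4}.\tag{6}$$

*The product is close to low degrees.* For complex $\zeta$ with $|\zeta|=e\theta$,
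$$\mathbb E|1+\zeta y|^4\le1+6|\zeta|^2+O(|\zeta|^3)\le1+7|\zeta|^2 .$$
Hence $\|\prod_j(1+\zeta y_j)\|_4\le e^{13\lambda}$. By Cauchy's estimate, the part of $Y$ that is homogeneous of order $l$ in the $y_j$ has $L_4$ norm at most $e^{13\lambda-l}$.

Let $G$ be the imaginary part of the sum of the parts with $l\le14\lambda$. Then $\mathbb EG=0$, $\deg G\le14\lambda a$, and $\|G-\operatorname{Im}Y\|_4\le1$. The distance bound follows from (6).

*Norms.* Independence gives
$$\mathbb E(\operatorname{Im}Y)^2=\frac{(1+\theta^2)^N-(1-\theta^2)^N}2\ge\frac{e^{\lambda(1-\theta^2)}-1}2,\qquad\mathbb E|Y|^4\le e^{\lambda(2+5\theta^2)}.$$
For large $w$, it follows that $\|G\|_2\ge e^{0.49\lambda}$ and $\|G\|_4\le e^{0.51\lambda}$. Hölder's inequality $\|G\|_2^3\le\|G\|_1\|G\|_4^2$ then gives $\|G\|_1\ge e^{0.45\lambda}$.

If $\lambda=\lambda_0$, then $\lambda\theta^2\to0$ as $w\to\infty$. The same estimates now give $\|G\|_4^4/\|G\|_2^4\le4+o(1)$ and $\|G\|_2\ge e^{\lambda/2}/2$. After normalization, the distance to $\mathcal T_{wm}$ is at most $4e^{-\lambda_0/4}\le q^{-3}$. $\square$

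### C.2 Proof of Proposition 7

All estimates below hold once $w$ is large in terms of $h$, uniformly in $s$. Put $m=w^hs$.

*Step 1: iteration.* Starting from one coordinate, apply Lemma 11 $h-1$ times with $\lambda=\lambda_0$. Apply it once more with $\lambda=\lambda_0s$, and normalize the result in $L_1$. This uses $J=(q^4\lambda_0)^hs\le w^{9h}s$ variables.

We obtain a mean-zero function $F_1$ and a function $H_1$ with
$$\deg F_1\le(14\lambda_0)^hs\le ws,\qquad\|F_1\|_1=1,\qquad\|F_1\|_2\le e^{0.06\lambda_0s},$$
$$F_1-H_1\in\mathcal T_m,\qquad\|H_1\|_\nu\le2e^{-\lambda_0s/5}\le e^{-10s}.$$

*Step 2: removing large values.* Put $U=e^{q^2m}$, $H'=H_1\mathbf 1[|H_1|>U]$ and $\nu'=1+1/(2q)$. Then $\mathbb E|H'|^{\nu'}\le U^{-1/(2q)}$, so $\|H'\|_{\nu'}\le e^{-qm/4}$.

The hypercontractive inequality $\|T_{\sqrt{\nu'-1}}\,g\|_2\le\|g\|_{\nu'}$ [27, Chapter 9] gives
$$\|\Pi_{\le m}H'\|_2\le(2q)^{m/2}e^{-qm/4}\le e^{-10s}.$$
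Therefore $H_2=H_1-H'+\Pi_{\le m}H'$ satisfies
$$F_1-H_2\in\mathcal T_m,\qquad\|H_2\|_1\le2e^{-10s},\qquad\|H_2\|_2\le2U .$$

*Step 3: removing high degrees.* Put $\tau=(14\lambda_0)^{-h}$, $\rho=1/\cosh\tau$ and $m'=2q^3m$. By (5), $\rho\le e^{-1/q}$, so $\rho^{m'}\le U^{-2}$. Let
$$F_2=T_\rho F_1,\qquad H_3=\Pi_{\le m'}T_\rho H_2 .$$
Lemma 3 gives $\|F_2\|_1\ge e^{-s}$. We still have $F_2-H_3\in\mathcal T_m$, and
$$\|H_3\|_1\le2e^{-10s}+2/U\le3e^{-10s}.$$

Divide $F_2$ and $H_3$ by $\|F_2\|_1$ to obtain $F$ and $H$. Properties 1–3 follow. The function $H$ has mean zero because $F$ and $F-H$ do.

Both functions have degree at most $m'$ and $L_2$ norm at most $2Ue^s$. The number of sets $S$ with $|S|\le m'$ is at most $(eJ/s)^{m'}\le e^{qm'}$. By Cauchy–Schwarz, the sum in Property 4 is at most
$$4Ue^se^{qm'/2}\le e^{2q^4m}\le\exp(w^{h+9}s).\qquad\square$$

### C.3 The Hard Families

Given $\alpha$, fix $h$ with $20/(h+10)<\alpha$. Set
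$$s=\lceil\gamma L\rceil,\quad w=\big\lfloor(L/s)^{1/(h+10)}\big\rfloor,\quad\ell=w^h,\quad m=w^hs,\quad W=w^{h+9}s,\quad\kappa=e^{6s}\varepsilon .$$
Since $1/(2\gamma)\le L/s\le1/\gamma$, a small $\gamma_0$ makes both $w$ and $L$ as large as we need. We have $W\le L/w$, and hence
$$\kappa e^{s+W}\le\varepsilon^{2/3},\qquad\ell m\ge4^{-h}L\,(L/s)^{1-20/(h+10)}\ge6L\gamma^{-(1-\alpha)}.\tag{7}$$

Take $J,F,H$ from Proposition 7, and put $M=F-H$. The hidden parameter is $z=(z_1,\dots,z_J)\in(\mathbb F_2^\ell)^J$. On each space we define:

- a reference measure $\mu_0=\omega\mu$, with $\omega\le e^s$;
- a self-adjoint Markov operator $T$ on $L_2(\mu_0)$;
- a map $\xi^z:\mathcal X\to\{\pm1\}^J$, which is uniformly distributed under $\mu_0$;
- a polynomial $g_z$ with mean zero under $\mu_0$.

In both cases, $\beta=s/d\le1/2$.

*The cube.* Let $d=J(\ell+1)$, with coordinates $x_{i,l}$ for $1\le i\le J$ and $0\le l\le\ell$. Put
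$$\xi_i^z(x)=x_{i,0}\prod_{l=1}^\ell x_{i,l}^{z_{i,l}}.$$
Take $\omega=1$, $T=\mathrm{id}$ and $g_z=F\circ\xi^z$. The degree of $g_z$ is at most $a=ws(\ell+1)$. Use the Gaussian kernel with eigenvalues $\beta^{|S|}(1-\beta)^{d-|S|}$, as in Appendix A.1.

*The normal distribution.* Let $d=J2^\ell$, with coordinates $x_{i,u}$ for $1\le i\le J$ and $u\in\mathbb F_2^\ell$. Put $\xi_i^z(x)=\operatorname{sign}(x_{i,z_i})$.

We take $\mu=N(0,(1+\beta)I_d)$. Rescaling $x$ turns this into $N(0,I_d)$ and only changes the bandwidth. Let $\mu_0=N(0,I_d)$, so that
$$\omega(x)=(1+\beta)^{d/2}\exp\Big(-\frac{\beta|x|^2}{2(1+\beta)}\Big)\le e^s .$$
Let $(h_{\mathbf j})$ be the orthonormal Hermite basis of $L_2(\mu_0)$. We use the following Gaussian kernel, whose expansion is Mehler's formula:
$$\exp\Big(-\frac{\beta|x-x'|^2}{2(1-\beta^2)}\Big)=\Big(\frac{1-\beta}{1+\beta}\Big)^{d/2}\omega(x)\omega(x')\sum_{\mathbf j}\beta^{|\mathbf j|}h_{\mathbf j}(x)h_{\mathbf j}(x').$$

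Let $T$ be the noise operator of $\mu_0$ with $\rho=1-w^{-5}$. Let $g_z$ be the Hermite truncation of $T(F\circ\xi^z)$ at degree $a=w^7s$. The truncation error in $L_2(\mu_0)$ is at most $\rho^ae^{ws}\le e^{-7s}$.

The conditional expectation of $T(F\circ\xi^z)$ given $\xi^z$ is $(T_{\rho'}F)\circ\xi^z$, where
$$\rho'=\tfrac2\pi\arcsin\rho\ge1-w^{-5/2}\ge1/\cosh(1/w).$$
By Lemma 3, this conditional expectation has $L_1$ norm at least $e^{-s}$.

*Both cases.* We have shown that
$$\|T(F\circ\xi^z)\|_{L_1(\mu_0)}\ge e^{-s},\qquad\|g_z-T(F\circ\xi^z)\|_{L_1(\mu_0)}\le e^{-7s}.\tag{8}$$
In both cases $a\log(d/s)\le W$ for large $w$. The two kernel expansions therefore give
$$\|\omega g_z\|_{\mathcal H}\le e^s(d/s)^{a/2}\|g_z\|_{L_2(\mu_0)}\le e^{s+W/2+ws}\le e^W .$$

Define
$$f_z=\kappa\,\omega g_z,\qquad dQ_z=d\mu+\kappa\,T(M\circ\xi^z)\,d\mu_0 .$$
The function $M$ has mean zero, and $|M|\le e^W$ by Property 4. So $Q_z$ is a probability measure, by (7).

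Also $\|f_z\|_{\mathcal H}\le\varepsilon^{2/3}\le1$ and $\int f_z\,d\mu=0$. It follows that $0\le A(f_z)\le\varepsilon^{4/3}$, and that
$$|p_{f_z}-1-f_z|\le5\varepsilon^{4/3}\le\varepsilon .$$
Combining this with (8) and Property 2, we obtain
$$\mathrm{TV}(Q_z,P_{f_z})\le\kappa e^{-7s}+\frac\varepsilon2<\varepsilon,\qquad\mathrm{TV}(P_{f_z},\mu)\ge\frac{\kappa(e^{-s}-e^{-7s})-\varepsilon}2\ge10e^s\varepsilon.\tag{9}$$
Thus $Q_z$ satisfies Assumption (B) with $f_0=f_z$, and $\mu$ satisfies it with $f_0=0$.

Finally, we check the dimensions. On the cube, $d\le2w^{10h}s\le\gamma^{-9}L\le L^{10}$. On $\mathbb R^d$, we have $\gamma L\,2^\ell\le d\le L^92^{L/w}$, and $\ell\ge2^{-h}(2\gamma)^{-h/(h+10)}$. For small $\gamma_0$, these give the bounds on $d$ stated in Theorem 8.

### C.4 Proof of Theorem 8

Write $\xi_S^z=\prod_{i\in S}\xi_i^z$. This function depends on $z$ only through $z_S=(z_i)_{i\in S}$. Distinct pairs $(S,z_S)$ give orthonormal functions in $L_2(\mu_0)$. For a query $\phi$, Property 3 gives
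$$\int\phi\,d(Q_z-\mu)=\kappa\sum_{|S|\ge m}\widehat M(S)\,\langle T\phi,\xi_S^z\rangle_{\mu_0}.$$

Let $z$ be uniform. Since $\kappa\|M\|_2\le1$, the inequalities of Cauchy–Schwarz and Bessel give
$$\mathbb E_z\Big(\int\phi\,d(Q_z-\mu)\Big)^2\le\sum_{|S|\ge m}2^{-\ell|S|}\sum_{z_S}\langle T\phi,\xi_S^z\rangle_{\mu_0}^2\le2^{-\ell m}.$$

Consider an algorithm of cost $K\le2^{\ell m/4}$. Let the oracle answer $\int\phi\,d\mu$ whenever this is permitted, and answer exactly otherwise. Fix the random bits of the algorithm. By Markov's inequality and a union bound, its runs on $\mu$ and on $Q_z$ coincide for all but a fraction $K^32^{-\ell m}<1/3$ of the values of $z$.

Suppose that it attained error $\varepsilon^{1-\gamma}\le e^s\varepsilon$ with probability $2/3$ on every input. Then, with positive probability, the same output would be within $e^s\varepsilon$ of both $\mu$ and $P_{f_z}$. This contradicts (9).

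The cost therefore exceeds $2^{\ell m/4}$, which is at least $\exp(L\gamma^{-(1-\alpha)})$ by (7). $\square$

### C.5 Proof of Corollary 9

Sufficiency follows from Theorem 5 and Remark 1, with $s=\gamma L$ and, without loss of generality, $\gamma\le1$.

If the condition fails, there are $\varepsilon_j\to0$ and $\gamma_j\to0$ such that the guaranteed error is at most $\varepsilon_j^{1-\gamma_j}$. We may take $\gamma_j\ge1/\log(1/\varepsilon_j)$. Theorem 8 with $\alpha=1/2$ then requires cost at least $(1/\varepsilon_j)^{\gamma_j^{-1/2}}$, in a dimension $d\le1/\varepsilon_j$. This is not polynomial. $\square$

### C.6 Proof of Theorem 10

Choose $\vartheta$ with $1/c<\vartheta<2-c'$. Given a large LPN dimension $N$, put $L=\lceil N^{1/\vartheta}\rceil$ and $\gamma=L^{c'-1}$. Use the cube family of Appendix C.3, with $\alpha$ small enough that (7) gives $\ell m\ge L^\vartheta\ge N$.

For large $N$, we also have $J\le2^\ell$. Padding the secret with zeros and the vectors $v$ with uniform bits, we may assume that $t,v\in\mathbb F_2^{\ell m}$.

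*Encoding the secret.* Identify $\mathbb F_2^\ell$ with the field $\mathbb F_{2^\ell}$. Regard $t$ as a polynomial of degree less than $m$ over this field, and let $z_1,\dots,z_J$ be its values at $J$ distinct points. This is a Reed–Solomon encoding.

For $|S|\ge m$, the $\mathbb F_2$-linear map $E_S:t\mapsto z_S$ is injective. Its transpose is therefore surjective.

*Simulating an observation.* Choose a set $S$ with probability $2\kappa|\widehat M(S)|$. These probabilities sum to at most 1, by Property 4 and (7). With the remaining probability, output a uniform point of the cube.

If a set $S$ was chosen, then $|S|\ge m$. Take a fresh sample $(v,y)$ and form $x$ as follows.

1. Choose $u$ uniformly subject to $E_S^\top u=v$. Put $x_{i,l}=(-1)^{u_{i,l}}$ for $i\in S$ and $l\ge1$.
2. Choose $(x_{i,0})_{i\in S}$ uniformly subject to $\prod_{i\in S}x_{i,0}=(-1)^y\operatorname{sign}\widehat M(S)$.
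3. Choose all other coordinates uniformly.

If $(v,y)$ is uniform, then $x\sim\mu$.

If $(v,y)$ is an LPN sample, then $u$ is uniform and $\langle u,z_S\rangle=\langle v,t\rangle$. Hence $\xi_S^z(x)=(-1)^e\operatorname{sign}\widehat M(S)$. Given $S$, the point $x$ thus has density
$$1+\tfrac12\operatorname{sign}\widehat M(S)\,\xi_S^z .$$
Averaging over $S$ gives exactly $Q_z$.

*The distinguisher.* Run the supposed estimator on the simulated observations. Let $\widehat P$ be its output, with density $\widehat p$. By (9), with probability at least $2/3$, we have $\mathrm{TV}(\widehat P,\mu)\le e^s\varepsilon$ in the uniform case, and $\mathrm{TV}(\widehat P,\mu)\ge9e^s\varepsilon$ in the LPN case.

This distance equals $\mathbb E_\mu(1-\widehat p)_+$. With $O(\varepsilon^{-2})$ uniform draws, it can be estimated to within $2\varepsilon$ with probability $0.99$. Thresholding the estimate at $5e^s\varepsilon$ distinguishes the two cases with advantage greater than $1/4$.

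By averaging, we can fix all internal random choices, including the sets $S$ and their signs, without reducing the advantage. For every large $N$, this gives a circuit of size
$$\mathrm{poly}(d/\varepsilon)=2^{O(N^{1/\vartheta})}\le2^{N^c},$$
contrary to Assumption (C). $\square$
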